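\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\tY}{\tilde Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{A stale cache can outperform the exact gradient\\ in non-separable optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For objectives $\mathcal L(\theta)=F(Y(\theta))$ whose loss couples all $N$ sample outputs, Li and Wu consider two mini-batch gradients: an ideal one, $G$, computed from the current outputs, and a cheaper surrogate, $H$, computed from cached outputs. We ask whether the surrogate can need fewer \emph{iterations} than the gradient it imitates. It can, by a factor of order $N/b$ at batch size $b$.

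Put $p=b/N$, and consider convex losses that are well conditioned on batches, composed with well-conditioned affine maps. On this whole class, the unmodified cached iteration converges linearly at a rate of order $p$ per step. The worst-case rate of the ideal iteration is of order $p^2$. No method that forms linear combinations of ideal gradients does better than $p^{3/2}$, whatever its momentum, line search or choice of batches. Both exponents are sharp. These lower bounds use high-dimensional outputs; with two output columns we obtain a gap of $\sqrt N/\log N$ inside the class and of $N/b$ for an ill-conditioned map. For circulant quadratic problems we find both mean-square stability thresholds exactly. The analysis rests on the observation that a cache refresh is a coordinate step toward a proximal point of $F$.
\end{abstract}

\section{Introduction}\label{intro}

Spectral embedding, contrastive learning and moment matching lead to objectives
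\[
\mathcal L(\theta)=F(Y(\theta)),
\]
in which the rows of $Y(\theta)\in\R^{N\times d}$ are the outputs of a model on $N$ samples and $F$ does not split over rows. Li and Wu \cite{LW}, extending a construction from SpecNet2 \cite{SpecNet2}, study two stochastic gradients for such problems. The ideal gradient $G$ back-propagates $b$ randomly chosen rows of $\nabla F(Y(\theta))$, and so needs all $N$ outputs at every step. The surrogate $H$ uses a cache $\tY$ of old outputs, of which only $b$ rows are renewed per step.

In \cite{LW} the difference $\tY-Y$ is an error to be controlled. With $p=b/N$, the step size allowed for $H$ is $O(p^3)$, while the step size allowed for $G$ does not depend on $p$. The experiments there run both methods with a common step size and find that $H$ nearly keeps up with $G$. This leaves open whether $G$ is the right benchmark:
\begin{center}
\emph{If exact outputs were free, would it be better to use them?}
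\end{center}
We show that on a natural class of problems the answer, in the worst case, is no. The cache is then better by a power of $N/b$, even if the exact gradients are fed to an optimal accelerated method.

Output caches also appear as memory banks \cite{WXYL}, negative caches \cite{LRGK}, and tables of inner values in coupled compositional optimization \cite{WY,JYWZL}. The convergence analyses in this literature bound the harm done by stale entries. Some benefits of staleness are known for asynchronous SGD. It can save wall-clock time \cite{DWJ}, it acts in expectation like momentum \cite{MZHR}, and a small delay can slightly speed up convergence at a given step size \cite{YCP}. On the other hand, a fixed delay multiplies the worst-case iteration count of gradient descent on quadratics \cite{ASS}. The gain found here cannot be explained by momentum, because our lower bound covers every momentum scheme built on $G$.

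Lower bounds for particular stochastic momentum schemes are given in \cite{KNJK,MMNK}. The closest precedent for our separation is the work of Hannah, Liu, O'Connor and Yin \cite{HLOY}, who show that leaving a span model gains a logarithmic factor in finite-sum minimization. We know of no earlier result in which stale outputs beat all span methods based on exact outputs. The rate we obtain for the cache is that of randomized block coordinate descent on $F$ \cite{Nes12}, although a parameter update moves every row of $Y$.

The contributions are as follows.
\begin{itemize}
\item For convex $F$, the cached iteration converges with a step size set by the smoothness of $F$ on \emph{one batch} (Theorem~\ref{t:cache}). This constant can be $N/b$ times smaller than the global one. The result is global for affine $Y$ and local for nonlinear $Y$.
\item We prove lower bounds for $G$ that hold for every sequence of batches (Theorems~\ref{t:span}--\ref{t:two}). On the class $\mathcal C_\mu$ of Section~\ref{s:ass}, where $1/\mu$ is the batch condition number of $F$, the worst-case numbers of batches needed for relative accuracy $\epsilon\le p\mu$ are
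\begin{center}
\begin{tabular}{ll}
\hline
ideal iteration, best constant step & $\Theta\big(p^{-2}\mu^{-1}\log(1/\epsilon)\big)$\\
best span method using $G$ (when $b$ divides $N$) & $\Theta\big(p^{-3/2}\mu^{-1/2}\log(1/\epsilon)\big)$\\
cached iteration, step $1/180$ & $O\big(p^{-1}\mu^{-1}\log(1/\epsilon)\big)$\\
\hline
\end{tabular}
\end{center}
\item For circulant quadratic problems we give necessary and sufficient conditions for mean-square stability of both iterations (Theorem~\ref{t:exact}). They show the advantage already at $N=2$, reveal a phase transition, and also identify problems on which the cache loses.
\end{itemize}

Section~\ref{s:alg} describes the algorithms. Section~\ref{s:cache} analyzes the cached iteration, and Section~\ref{s:lower} gives the lower bounds for the ideal gradient. Section~\ref{s:exact} computes exact thresholds, and Section~\ref{s:concl} concludes. All proofs are in the appendix.

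\section{The two stochastic gradient algorithms}\label{s:alg}

\subsection{Setup.}
We identify $\R^{N\times d}$ with $\R^{Nd}$, and use Euclidean norms for vectors and operator norms for linear maps. A \emph{batch} is a set $\B$ of $b$ row indices, and $P_\B$ is the orthogonal projection onto those rows. The Jacobian of $Y$ is $J(\theta)$. We write
\[
p=b/N,\qquad f=F-\min F,\qquad Y_k=Y(\theta_k),\qquad f_k=f(Y_k).
\]
Whenever an expectation is taken, the batches are independent and uniform, so $\E P_\B=pI$.

\subsection{Ideal and cached iterations.}
The ideal iteration is
\begin{equation}\label{eq:G}
\theta_{k+1}=\theta_k-\eta_kG_{\B_k}(\theta_k),\qquad
G_\B(\theta)=J(\theta)^\T P_\B\nabla F(Y(\theta)).
\end{equation}
The cached iteration starts from $\tY_0=Y_0$ and sets
\begin{equation}\label{eq:H}
\theta_{k+1}=\theta_k-\eta J(\theta_k)^\T P_{\B_k}\nabla F(\tY_k),\qquad
\tY_{k+1}=\tY_k+P_{\B_k}(Y_{k+1}-\tY_k).
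\end{equation}
The theory in \cite{LW} also permits surrogates that mix cached and current outputs. We treat the fully cached version \eqref{eq:H}, which is the one used in the experiments of that paper.

\subsection{What the cache tracks.}\label{s:prox}
In \eqref{eq:H}, the refresh comes \emph{after} the parameter update and uses the \emph{same} batch. To see the effect, let $b=d=1$, and let $Y$ be affine with Jacobian rows of unit length. If row $i$ is sampled, then
\[
(\tY_{k+1})_i=(Y_k)_i-\eta\,\partial_iF(\tY_k).
\]
This is a one-coordinate fixed-point update for the equation $X=Y_k-\eta\nabla F(X)$, whose solution is $\operatorname{prox}_{\eta F}(Y_k)$. So the cache pursues a proximal point of the outputs. At that point, $\nabla F$ equals the gradient at $Y_k$ of the Moreau envelope of $F$, which is $1/\eta$-smooth however stiff $F$ is. This observation is only motivation, but it suggests the Lyapunov function below.

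\section{Convergence analysis for the cached surrogate}\label{s:cache}

We first fix the assumptions, and then combine two one-step estimates into a linear rate.

\subsection{Notation and standing assumptions.}\label{s:ass}

\textbf{Assumptions.}
\begin{itemize}
\item[($\mathrm A_1$)] $F$ is convex and differentiable, its set of minimizers $\mathcal Y^*$ is nonempty, and $f(Y)\ge\frac\mu2\dist(Y,\mathcal Y^*)^2$ for some $\mu>0$.
\item[($\mathrm A_2$)] There is $\ell\ge\mu$ such that, whenever $h$ has at most $b$ nonzero rows,
\[
F(Y+h)\le F(Y)+\langle\nabla F(Y),h\rangle+\tfrac\ell2\|h\|^2 .
\]
\item[($\mathrm A_3$)] $Y$ is affine, and the kernel $K=JJ^\T$ satisfies $\lambda I\preceq K\preceq\Lambda I$ and $\|P_\B KP_\B\|\le\sigma$ for all batches, where $0<\lambda\le\sigma\le\Lambda$.
\end{itemize}
For convex functions, the growth condition in $\mathrm A_1$ is equivalent to the Kurdyka--\L{}ojasiewicz inequality with exponent $1/2$ \cite{BNPS}, the linear-rate case of \cite{LW}. Since $Y+h=\E[Y+P_\B h/p]$, Jensen's inequality and $\mathrm A_2$ give
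\begin{equation}\label{eq:global}
F(Y+h)\le F(Y)+\langle\nabla F(Y),h\rangle+\frac{\ell}{2p}\|h\|^2\qquad\text{for all }h .
\end{equation}
We denote by $\mathcal C_\mu$ the class of problems, with arbitrary $d$, that satisfy $\mathrm A_1$--$\mathrm A_3$ with
\[
\ell=1,\qquad \lambda=\tfrac12,\qquad \sigma=\Lambda=\tfrac32 .
\]

For a step size $\eta$, let
\[
\mathcal M(Y)=\min_X\big\{\eta\sigma f(X)+\tfrac12\|X-Y\|^2\big\},
\]
and let $\pi(Y)$ be the minimizer. We use Moreau's theorem \cite{Mor}: $\pi$ is $1$-Lipschitz and $\nabla\mathcal M(Y)=Y-\pi(Y)$.
\begin{itemize}
\item[($\mathrm A_4$)] The map $Y\mapsto K\pi(Y)$ is $\Gamma$-Lipschitz, where $\Gamma\ge\sigma$.
\end{itemize}
Assumption $\mathrm A_4$ always holds with $\Gamma=\Lambda$. A much smaller $\Gamma$ can be available when $F$ is stiff in the directions where $K$ is large.

Let $D(Y)^2=\min_{Y^*\in\mathcal Y^*}\langle Y-Y^*,K^{-1}(Y-Y^*)\rangle$. Then $D(Y(\theta))$ is the distance from $\theta$ to the minimizers of $\mathcal L$, and
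\begin{equation}\label{eq:D}
\lambda D(Y)^2\le\dist(Y,\mathcal Y^*)^2\le\Lambda D(Y)^2 .
\end{equation}
With $\beta=\lambda/(10\Gamma^2)$, define
\[
\Psi(Y,\tY)=\tfrac12\|Y-\tY\|^2-\mathcal M(Y),\qquad
V(Y,\tY)=\tfrac12D(Y)^2+\eta f(\tY)+\beta\Psi(Y,\tY).
\]
The Lyapunov function of \cite{LW} adds the squared cache error to $f(Y)$. Here the loss is evaluated at the cache, and the Moreau envelope at the true outputs is subtracted. Since $0\le\mathcal M(Y)\le\eta\sigma f(\tY)+\frac12\|Y-\tY\|^2$ and $\beta\sigma\le\frac1{10}$,
\begin{equation}\label{eq:V}
\tfrac12D(Y)^2+\tfrac9{10}\eta f(\tY)\le V(Y,\tY)\le\tfrac12D(Y)^2+\eta f(\tY)+\tfrac\beta2\|Y-\tY\|^2 .
\end{equation}

\subsection{Main theorems and lemmas.}
Consider one step of \eqref{eq:H} from an arbitrary state $(\theta,\tY)$. Mark updated quantities by $+$, and put $\delta=\theta^+-\theta$ and $\Delta=\tY^+-\tY$. The first lemma uses a cancellation between the two updates, of a kind familiar from primal--dual coordinate methods \cite{ZX,FB}.

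\begin{lemma}\label{l:energy}
Under $\mathrm A_1$--$\mathrm A_3$,
\[
\E\big[\tfrac12D(Y^+)^2+\eta f(\tY^+)\big]\le\tfrac12D(Y)^2+(1-p)\eta f(\tY)-\tfrac12\E\|\delta\|^2+\tfrac{\eta\ell}2\E\|\Delta\|^2 .
\]
\end{lemma}

The second lemma pays for the movement $\Delta$ of the cache. It involves no smoothness constant of $F$.

\begin{lemma}\label{l:prox}
Under $\mathrm A_1$, $\mathrm A_3$ and $\mathrm A_4$,
\[
\E\Psi(Y^+,\tY^+)\le\Psi(Y,\tY)-\frac14\E\|\Delta\|^2+\frac{5\Gamma^2}{2\lambda}\E\|\delta\|^2 .
\]
\end{lemma}

\begin{theorem}\label{t:cache}
Assume $\mathrm A_1$--$\mathrm A_4$ and $0<\eta\le\lambda/(40\Gamma^2\ell)$, and put $r=p\eta\mu\lambda/5$. Then $\E V(Y^+,\tY^+)\le(1-r)V(Y,\tY)$ from every state, and the cached iteration satisfies
\[
\E f_k\le\frac{2\ell\Lambda}{p\mu\lambda}(1-r)^kf_0 .
\]
In particular, on every problem in $\mathcal C_\mu$ the step size $\eta=1/180$ gives
\begin{equation}\label{eq:classrate}
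\E f_k\le\frac6{p\mu}\exp\Big(-\frac{\mu pk}{1800}\Big)f_0 .
\end{equation}
\end{theorem}

A stopping argument like that of \cite{LW} carries the step size and the order of the rate over to nonlinear models.

\begin{corollary}\label{c:local}
Let $F$ satisfy $\mathrm A_1$--$\mathrm A_2$, and let $Y$ be continuously differentiable with $Y(\theta^*)\in\mathcal Y^*$. Suppose that the linearization of $Y$ at $\theta^*$ and the step size satisfy the hypotheses of Theorem~\ref{t:cache}. For every $\zeta>0$ and all $\theta_0$ sufficiently close to $\theta^*$, there is an event $E$ of probability at least $1-\zeta$ on which $\theta_k$ converges almost surely, and
\[
\E[f_k\one_E]\le\frac{2\ell\Lambda}{p\mu\lambda}(1-r/2)^kf_0\qquad\text{for all }k .
\]
\end{corollary}

\section{Lower bounds for the ideal per-batch gradient}\label{s:lower}

We now show that exact gradients cannot match \eqref{eq:classrate}. In the main construction, the kernel sends the sampling noise of each step into a direction where $F$ is stiff.

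\subsection{Notation and standing assumptions.}
Throughout this section, $p\le1/128$ and $0<\mu\le1/2$. A \emph{span method} is any procedure whose iterates have the form
\begin{equation}\label{eq:span}
\theta_t=\theta_0-\sum_{j<t}h_{tj}G_{\B_j}(\theta_j),\qquad h_{tj}\in\R .
\end{equation}
The coefficients and batches may be chosen in any way, even with full knowledge of the problem. This covers step-size schedules, line searches, averaging, heavy-ball and Nesterov momentum, conjugate gradients, and variance reduction with stored batch gradients, under any sampling rule. It does not cover coordinate-wise rescaling as in Adam. Following the classical approach to quadratic lower bounds \cite{Nem92}, we attach to a run the polynomials
\[
\varphi_t(x)=1-x\sum_{j<t}h_{tj}\varphi_j(x).
\]
They satisfy $\varphi_t(0)=1$ and $\deg\varphi_t\le t$.

Our problems are assembled from \emph{blocks}. Each block has its own output columns, loss and kernel. The losses are added, $K$ is block diagonal, and $Y(\theta)=K^{1/2}\theta$. Each of $\mathrm A_1$--$\mathrm A_4$ holds for the whole problem if it holds, with the same constants, in every block.

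A \emph{plain block} has one column $x\in\R^N$, loss $\frac\mu2\|x\|^2$ and kernel $I$. It starts at a multiple of $\one$.

A \emph{word block} depends on a horizon $k$ and a number $a\in[p\mu,1]$. Its columns are indexed by the words $w$ of length $|w|\le k$ over the alphabet $\{1,\dots,N\}$. Let $C_i$ prepend the letter $i$: that is, $C_i\be_w=\be_{iw}$ if $|w|<k$, and $C_i\be_w=0$ otherwise. These are the creation operators of a truncated full Fock space \cite{VDN}. Denoting the rows of the block by $y_1,\dots,y_N$, we set
\[
m=\sum_iy_i,\qquad F=\frac a{2b}\|m\|^2,\qquad K=I-\frac14(W+W^\T),\qquad (Wy)_j=\frac1{\sqrt N}\sum_iC_iy_i .
\]
The $C_i$ are contractions with orthogonal ranges, so $\|W\|\le1$. Assumption $\mathrm A_2$ holds with $\ell=1$ by Cauchy--Schwarz. The squared distance to the minimizers is $\|m\|^2/N$, so $\mathrm A_1$ holds because $a/p\ge\mu$. Hence the block belongs to $\mathcal C_\mu$.

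A word block starts with $m$ equal to a positive multiple of $\be_\emptyset$, where $\emptyset$ is the empty word. We write $m^{(a)}_t$ for its row sum at time $t$, divided by that multiple. Its loss has therefore changed by the factor $\|m_t^{(a)}\|^2$.

Finally, $M$ is the tridiagonal matrix indexed by $0,\dots,k$ with diagonal entries $1$ and off-diagonal entries $-\frac14$. Its spectrum lies in $[\frac12,\frac32]$. We write $T_l$ and $U_l$ for the Chebyshev polynomials of the first and second kinds.

\subsection{Main theorems and lemmas.}
After $k$ batches, $\varphi_k$ may have degree $k$. The key lemma says that, unless the loss is large, its Chebyshev coefficients are negligible beyond degree $O(pk)$. Thus its useful degree is of the order of the number of passes over the data.

\begin{lemma}\label{l:word}
For every run of a span method, the following hold.
\begin{itemize}
\item[(i)] $\|\varphi_k(aM)\be_0\|\le\|m_k^{(a)}\|$.
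\item[(ii)] The coefficients in the expansion $\varphi_k(1-x/2)=\sum_{l=0}^kc_lU_l(x)$ satisfy
\[
|c_l|\le\sqrt{(pk)^l/l!}\;\|m_k^{(1)}\| .
\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:span}
For every $k\ge1$ there are a quadratic problem in $\mathcal C_\mu$ and an initial point with $f_0>0$ such that every run of every span method satisfies
\[
f_k\ge\tfrac1{90}\exp\big(-1050\sqrt\mu\,p^{3/2}k\big)f_0 .
\]
\end{theorem}

For the ideal iteration itself, the gap is a full factor $1/p$.

\begin{theorem}\label{t:plain}
For every $k\ge1$ there are a quadratic problem in $\mathcal C_\mu$ and an initial point with $f_0>0$ such that, for every sequence of batches, \eqref{eq:G} has the following properties.
\begin{itemize}
\item[(i)] If the step size is a positive constant, or varies arbitrarily in $[0,1]$, then
\[
f_k\ge\tfrac14\exp(-512\mu p^2k)f_0 .
\]
\item[(ii)] If $k\le p^{-2}/256$, then $f_k\ge f_0/4$ for all nonnegative step sizes.
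\end{itemize}
\end{theorem}

In these two theorems $d$ is exponential in $k$. The next result gives polynomial gaps on problems with $d=2$, valid at all times.

\begin{theorem}\label{t:two}
In each case below there are a problem with $d=2$ and an initial point with $f_0>0$ for which the lower bound holds for \eqref{eq:G} with every constant step size $\eta>0$, every sequence of batches and every $k$.
\begin{itemize}
\item[(i)] Let $b=1$, $N=2^n$ with $n\ge11$, and $\mu=1/(4n+12)$. On a problem in $\mathcal C_\mu$,
\[
f_k\ge\tfrac12\exp(-72N^{-3/2}k)f_0 .
\]
By \eqref{eq:classrate}, the cached iteration has rate $\Omega(1/(N\log N))$ on this problem.
\item[(ii)] For the model $Y_{i1}=\theta_{i1}+(40b)^{-1/2}\theta_{\rm bias}$, $Y_{i2}=\theta_{i2}$ and the loss $F(Y)=\frac1{2b}(\sum_iY_{i1})^2+\frac14\sum_iY_{i2}^2$,
\[
f_k\ge\tfrac12\exp(-160p^2k)f_0 .
\]
The cached iteration with $\eta=40/41^2$ satisfies $\E f_k\le p^{-2}\exp(-pk/421)f_0$ on this problem.
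\end{itemize}
\end{theorem}

Thus an embedding table with one shared bias and a centering penalty already shows a gap of order $N/b$. Its kernel has condition number of order $1/p$, and the proof uses $\mathrm A_4$ with $\Gamma=41/40$.

The following upper bounds use standard arguments. They show how far the lower bounds could be improved.

\begin{proposition}\label{p:upper}
Assume $\mathrm A_1$--$\mathrm A_3$, and put $\kappa=\ell\Lambda/(\mu\lambda)$.
\begin{itemize}
\item[(i)] With $\eta=p/(2\ell\Lambda)$, the ideal iteration has $\E f_k\le(\kappa/p)(1-p^2/(4\kappa))^kf_0$.
\item[(ii)] If $b$ divides $N$ and $\epsilon\le\frac12$, some span method reaches $f_k\le\epsilon f_0$ with $k=O(p^{-3/2}\sqrt\kappa\log(1/\epsilon))$.
\item[(iii)] If $F$ is quadratic and $\eta=1/(\ell\Lambda)$, the ideal iteration has $\E f_k\le Nd\,(1-p/\kappa)^kf_0$.
\end{itemize}
\end{proposition}

\begin{remark}
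Parts (i) and (ii) complete the table in Section~\ref{intro}. Part (iii) shows that $G$ matches \eqref{eq:classrate}, up to a logarithm, when three conditions hold together: the loss is quadratic, the kernel is well conditioned, and $d$ is polynomial in $N$. Dropping any one of them permits a polynomial gap, by Theorems~\ref{t:two}(i), \ref{t:two}(ii) and \ref{t:plain}, respectively.
\end{remark}

\begin{remark}
The cached iteration escapes Theorem~\ref{t:span} because it evaluates $\nabla F$ away from the outputs of its iterates. Methods designed for this purpose can do so too. For affine $Y$, one could minimize $F$ in output space and then fit $\theta$ by a Kaczmarz method, in the spirit of \cite{MNR}. Our claim concerns $H$ against $G$: the cache obtains this benefit although it was introduced only to save forward passes.
\end{remark}

\section{Exact stability thresholds}\label{s:exact}

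The constants above were not optimized. To measure the effect at moderate $N$, we solve a symmetric case exactly. Exact mean-square thresholds for SGD on separable losses are studied in \cite{MM}.

\subsection{Notation and standing assumptions.}
Let $b=d=1$, $Y=J\theta$ and $F(Y)=\frac12Y^\T AY$. We assume that $A$ and $K$ are positive definite and commute, and that every product $K^iA^j$ with $i,j\ge0$ has constant diagonal. Any two symmetric positive definite circulant matrices qualify. We normalize $K_{ii}=1$ and write $\ntr=\frac1N\operatorname{tr}$. For a constant step size $\eta>0$, put $S=\eta A$, $R=(I+S)^{-1}$ and
\[
s_0=\ntr(KSR),\qquad s_1=\ntr(S^2R),\qquad s_2=\ntr(K^2R).
\]
An iteration is \emph{stable} if $\E\|Y_k\|^2\to0$ for every $\theta_0$.

\subsection{Main theorem and examples.}
\begin{theorem}\label{t:exact}
The ideal iteration is stable if and only if $\ntr(KS)<2$. The cached iteration is stable if and only if
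\begin{equation}\label{eq:crit}
s_1s_2<(1-s_0)(2-s_0).
\end{equation}
The two sets of stable step sizes are intervals, denoted $(0,\eta_G)$ and $(0,\eta_H)$.
\end{theorem}

The resolvent $R$ in \eqref{eq:crit} is the proximal map of Section~\ref{s:prox}. The criterion simplifies when the loss uses the kernel of the model.

\begin{corollary}\label{c:phase}
If $A=K$, the cached iteration is stable if and only if $\ntr\big(K(I+\eta K)^{-1}\big)>1/3$, and $\eta_H\ge\eta_G$. If moreover $K=(1-\rho)I+\rho\one\one^\T$ with fixed $\rho\in(0,1)$, then $\eta_G=2/(1+(N-1)\rho^2)$, while as $N\to\infty$,
\[
\eta_H\sim\begin{cases}
(2-3\rho)/(1-\rho),&\rho<2/3,\\
3/\sqrt N,&\rho=2/3,\\
2/\big(\rho(3\rho-2)N\big),&\rho>2/3.
\end{cases}
\]
\end{corollary}

For $\rho=1/2$, the exact criteria give the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
$N$ & $2$ & $20$ & $200$ & $2000$\\
\hline
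$\eta_G$ & $1.60$ & $0.348$ & $0.0394$ & $0.00399$\\
$\eta_H$ & $1.81$ & $1.22$ & $1.03$ & $1.00$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The cache does not win on every problem. For the separable loss $A=I$ we have $\eta_G=2$, while \eqref{eq:crit} becomes $\eta^2\,\ntr(K^2)<2+\eta$. For the kernel in Corollary~\ref{c:phase}, this gives $\eta_H\sim\rho^{-1}\sqrt{2/N}$.
\end{remark}

\section{Conclusion}\label{s:concl}
Refreshing the batch rows after the parameter update turns the cache into an incremental proximal solver. For convex losses, the cached iteration can therefore use step sizes set by batch smoothness. Its worst-case rate on $\mathcal C_\mu$ exceeds that of the ideal iteration by a factor of order $N/b$. For fixed $\mu$, it exceeds that of every span method built on the ideal gradient by a factor of order $\sqrt{N/b}$.

Two questions remain. For $b=1$ and bounded $d$, our bounds place the worst-case cost of the constant-step ideal iteration between $N^{3/2}$ and $N^2$, up to logarithms, when $1/\mu$ is of order $\log N$. We do not know the true exponent. We also do not know whether the quadratic dependence on $\Gamma/\lambda$ in Theorem~\ref{t:cache} is necessary.

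\appendix
\section{Proofs and Detailed Derivations}

In the first three proofs, $u=\eta\nabla F(\tY)$ and $e=Y-\tY$, so that
\begin{equation}\label{eq:step}
\delta=-J^\T P_\B u,\qquad Y^+=Y+J\delta,\qquad \Delta=P_\B(Y^+-\tY)=P_\B e+P_\B J\delta .
\end{equation}

\subsection{Proof of Lemma \ref{l:energy}.}
\begin{proof}
Let $\theta^*$ be the minimizer of $\mathcal L$ nearest to $\theta$, and let $Y^*=Y(\theta^*)$. By \eqref{eq:step},
\begin{align*}
\tfrac12\|\theta^+-\theta^*\|^2-\tfrac12\|\theta-\theta^*\|^2
&=\langle\delta,\theta^+-\theta^*\rangle-\tfrac12\|\delta\|^2\\
&=-\langle P_\B u,Y^+-Y^*\rangle-\tfrac12\|\delta\|^2\\
&=-\langle P_\B u,\tY-Y^*\rangle-\langle u,\Delta\rangle-\tfrac12\|\delta\|^2 .
\end{align*}
Since $\Delta$ has at most $b$ nonzero rows, $\mathrm A_2$ gives
\[
\eta f(\tY^+)-\eta f(\tY)\le\langle u,\Delta\rangle+\tfrac{\eta\ell}2\|\Delta\|^2 .
\]
The terms $\langle u,\Delta\rangle$ cancel when the two relations are added. By convexity,
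$\E\langle P_\B u,\tY-Y^*\rangle=p\langle u,\tY-Y^*\rangle\ge p\eta f(\tY)$.
Finally, $D(Y^+)\le\|\theta^+-\theta^*\|$ and $D(Y)=\|\theta-\theta^*\|$.
\end{proof}

\subsection{Proof of Lemma \ref{l:prox}.}
\begin{proof}
The vectors $Y^+-\tY^+$ and $\Delta$ are orthogonal and sum to $Y^+-\tY$. Hence
\begin{equation}\label{eq:refresh}
\Psi(Y^+,\tY^+)=\Psi(Y^+,\tY)-\tfrac12\|\Delta\|^2 .
\end{equation}

Next we move the first argument. The gradient of $\Psi(\cdot,\tY)$ is $\pi(\cdot)-\tY$. We claim that
\[
\langle\pi(Y+tJ\delta)-\pi(Y),J\delta\rangle\le t\Gamma\|\delta\|^2\qquad(t\ge0).
\]
Indeed, convolve $\pi$ with a smooth, compactly supported probability density. The result is a smooth gradient field, so its Jacobian $R$ at any point is symmetric, and $\|KR\|\le\Gamma$ by $\mathrm A_4$. The symmetric matrix $J^\T RJ$ has the same nonzero eigenvalues as $KR$, so $J^\T RJ\preceq\Gamma I$. This proves the claim for the smoothed map, and hence for $\pi$ in the limit. Integrating over $t\in[0,1]$ and using $\E J\delta=-pKu$, we get
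\begin{equation}\label{eq:move}
\E\Psi(Y^+,\tY)\le\Psi(Y,\tY)-p\langle K(\pi(Y)-\tY),u\rangle+\tfrac\Gamma2\E\|\delta\|^2 .
\end{equation}

It remains to bound the inner product. The optimality condition for $\pi$ shows that $\tY=\pi(\tY+\sigma u)$. So $\mathrm A_4$ gives $\|K(\pi(Y)-\tY)\|\le\Gamma\|e-\sigma u\|$. Put $\bar\delta=(\E\|\delta\|^2)^{1/2}$ and $\bar\Delta=(\E\|\Delta\|^2)^{1/2}$. From $K\succeq\lambda I$ we have $\sqrt p\,\|u\|\le\bar\delta/\sqrt\lambda$. By \eqref{eq:step},
\[
P_\B(e-\sigma u)=\Delta-(\sigma P_\B-P_\B KP_\B)u,\qquad 0\preceq\sigma P_\B-P_\B KP_\B\preceq\sigma P_\B .
\]
Taking root mean squares gives $\sqrt p\,\|e-\sigma u\|\le\bar\Delta+\sigma\sqrt p\,\|u\|$. Therefore
\[
p\,|\langle K(\pi(Y)-\tY),u\rangle|\le\frac{\Gamma\bar\delta}{\sqrt\lambda}\Big(\bar\Delta+\frac{\sigma\bar\delta}{\sqrt\lambda}\Big)
\le\frac14\bar\Delta^2+\frac{\Gamma^2+\Gamma\sigma}\lambda\bar\delta^2 .
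\]
Combine this with \eqref{eq:refresh} and \eqref{eq:move}, and use $\lambda\le\sigma\le\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{t:cache}.}
\begin{proof}
The step-size condition says $\eta\ell\le\beta/4$. Adding $\beta$ times Lemma~\ref{l:prox} to Lemma~\ref{l:energy} gives
\[
\E V^+\le V-p\eta f(\tY)-\tfrac14\E\|\delta\|^2-\tfrac\beta8\E\|\Delta\|^2 .
\]
By \eqref{eq:step} and $\|P_\B J\|^2\le\sigma$, we have $p\|e\|^2\le2\E\|\Delta\|^2+2\sigma\E\|\delta\|^2$. Since $\beta\sigma\le\frac1{10}$, it follows that
\begin{equation}\label{eq:drift}
\E V^+\le V-p\big(\eta f(\tY)+\tfrac\beta{16}\|e\|^2\big).
\end{equation}

By \eqref{eq:D} and $\mathrm A_1$, $\frac12D(Y)^2\le\lambda^{-1}\big(\|e\|^2+2f(\tY)/\mu\big)$. Also $\eta\mu\lambda\le\frac1{40}$ and $\beta\lambda\le\frac1{10}$. So \eqref{eq:V} yields
\[
V\le\frac3{\mu\lambda}f(\tY)+\frac{21}{20\lambda}\|e\|^2 .
\]
Using $\eta\mu\le\eta\ell\le\beta/4$, we obtain $\frac{\eta\mu\lambda}5V\le\eta f(\tY)+\frac\beta{16}\|e\|^2$. With \eqref{eq:drift}, this proves $\E V^+\le(1-r)V$.

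At the start $e=0$, so $V_0\le\frac12D(Y_0)^2+\eta f_0\le2f_0/(\mu\lambda)$. By \eqref{eq:global} at the nearest minimizer, \eqref{eq:D} and \eqref{eq:V}, we have $f_k\le(\ell\Lambda/p)V_k$. This gives the bound on $\E f_k$. For $\mathcal C_\mu$, take $\Gamma=\frac32$.
\end{proof}

\subsection{Proof of Corollary \ref{c:local}.}
\begin{proof}
Define $V$ using $K=J(\theta^*)J(\theta^*)^\T$, and let $V_k=V(Y_k,\tY_k)$. Each of $D^2$, $f$ and $\Psi$ has a Lipschitz gradient: $D^2$ is a squared distance to a closed convex set, and $f$ is convex and satisfies \eqref{eq:global}. Since $V\ge0$, it follows that $\sqrt V$ is Lipschitz. By \eqref{eq:global} and \eqref{eq:V}, $\|\nabla F(\tY_k)\|\le C\sqrt{V_k}$. Here and below, $C$ denotes constants independent of $k$, $\theta_0$ and $\varepsilon$.

Given $\varepsilon\in(0,1)$, choose a closed ball of radius $R_0$ around $\theta^*$ on which $\|J(\theta)-J(\theta^*)\|\le\varepsilon$. Let $\tau$ be the first time at which $\theta_k$ is outside this ball. If $\tau>k+1$, the whole segment from $\theta_k$ to $\theta_{k+1}$ lies in the ball. Then $(Y_{k+1},\tY_{k+1})$ is within $C\varepsilon\sqrt{V_k}$ of the update that the linearized model would make from $(Y_k,\tY_k)$ with the same batch. Theorem~\ref{t:cache} and Minkowski's inequality give
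\[
\E[V_{k+1}\one_{\{\tau>k+1\}}]\le\big(\sqrt{1-r}+C\varepsilon\big)^2\,\E[V_k\one_{\{\tau>k\}}].
\]
Fix $\varepsilon$ so that the factor is at most $1-r/2$. Then $\E[V_k\one_{\{\tau>k\}}]\le(1-r/2)^kV_0$, and
\[
\E\sum_{k<\tau}\|\theta_{k+1}-\theta_k\|\le C\sum_{k\ge0}(1-r/2)^{k/2}\sqrt{V_0}.
\]
If $\|\theta_0-\theta^*\|\le R_0/2$, an exit requires a path of length at least $R_0/2$. Since $V_0\to0$ as $\theta_0\to\theta^*$, Markov's inequality shows that $E=\{\tau=\infty\}$ has probability at least $1-\zeta$ for $\theta_0$ close enough. On $E$ the path has finite length almost surely. The inequalities $f_k\le(\ell\Lambda/p)V_k$ and $V_0\le2f_0/(\mu\lambda)$ finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{l:word}.}
\begin{proof}
In a word block, every row of $\nabla F$ equals $am/b$, and $(W^\T y)_i=N^{-1/2}C_i^\T\sum_jy_j$. So the rows of $KP_\B\nabla F$ sum to $aX_\B m$, where
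\[
X_\B=I-\frac{\sqrt N}{4b}\sum_{i\in\B}C_i-\frac1{4\sqrt N}\sum_{i=1}^NC_i^\T .
\]
Applying $J$ to \eqref{eq:span} and summing rows gives
\begin{equation}\label{eq:m}
m_t^{(a)}=\be_\emptyset-a\sum_{j<t}h_{tj}X_{\B_j}m_j^{(a)} .
\end{equation}

Define $\Sigma m\in\R^{k+1}$ by $(\Sigma m)_l=N^{-l/2}\sum_{|w|=l}m_w$. The rows of $\Sigma$ are orthonormal, so $\|\Sigma\|\le1$. Let $Z$ be the shift with $Z\be_l=\be_{l+1}$ for $l<k$ and $Z\be_k=0$. From the definitions,
\[
\Sigma C_i=N^{-1/2}Z\Sigma,\qquad\Sigma\sum_{i=1}^NC_i^\T=N^{1/2}Z^\T\Sigma .
\]
Since $M=I-\frac14(Z+Z^\T)$, we get $\Sigma X_\B=M\Sigma$ for \emph{every} batch. Induction in \eqref{eq:m} now gives $\Sigma m_t^{(a)}=\varphi_t(aM)\be_0$, which proves (i).

The recurrence $U_{l+1}(x)=2xU_l(x)-U_{l-1}(x)$ shows that $U_l\big(\frac12(Z+Z^\T)\big)\be_0=\be_l$ for $l\le k$. Hence $\varphi_k(M)\be_0=\sum_lc_l\be_l$, that is, $c_l=(\Sigma m_k^{(1)})_l$.

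Call a word $i_l\cdots i_1$ \emph{$t$-admissible} if there are times $0\le t_1<\dots<t_l<t$ with $i_1\in\B_{t_1},\dots,i_l\in\B_{t_l}$. The operator $X_{\B_j}$ keeps a word, deletes its leftmost letter, or prepends a letter of $\B_j$. So it maps vectors supported on $j$-admissible words to vectors supported on $(j+1)$-admissible words. By induction in \eqref{eq:m}, $m_k^{(1)}$ is supported on $k$-admissible words. At most $\binom klb^l\le(bk)^l/l!$ of these have length $l$. Cauchy--Schwarz gives
\[
|c_l|\le N^{-l/2}\sqrt{(bk)^l/l!}\;\|m_k^{(1)}\|,
\]
which is (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t:span}.}
Here and in the next proof we use
\begin{equation}\label{eq:U}
|U_l(x)|\le(2X)^l\qquad\text{for }|x|\le X,\ X\ge1 .
\end{equation}
This holds because $U_l$ has leading coefficient $2^l$ and its roots lie symmetrically in $(-1,1)$.

\begin{proof}
\emph{Construction.} Put $\alpha=p\mu\le\frac14$ and $n=\lceil175pk\rceil$. Let $a_0<\dots<a_n$ be the points of $[\alpha,1]$ at which $x\mapsto T_n\big(\frac{1+\alpha-2x}{1-\alpha}\big)$ takes the successive values $1,-1,1,\dots$. Let $L_j$ be the Lagrange basis at these points. Then $L_j(0)$ has sign $(-1)^j$, so
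\[
\Theta:=\sum_j|L_j(0)|=T_n\Big(\frac{1+\alpha}{1-\alpha}\Big)\in[1,\varrho^n],\qquad\varrho=\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.
\]
Set $\omega_j=|L_j(0)|/\Theta$. For a polynomial $q$ of degree at most $n$, interpolation and Cauchy--Schwarz give $q(0)^2\le\Theta^2\sum_j\omega_jq(a_j)^2$. Apply this to $x\mapsto q(\nu x)$ for each eigenvalue $\nu$ of $M$, and average over the spectral measure of $\be_0$. This yields
\begin{equation}\label{eq:cheb}
q(0)^2\le\Theta^2\sum_j\omega_j\|q(a_jM)\be_0\|^2 .
\end{equation}
The problem consists of a word block with parameter $a_j$ and initial loss $\omega_jf_0/2$ for each $j$, and one more word block with parameter $1$ and initial loss $f_0/2$.

\emph{Estimate.} Fix a run, and put $\gamma_1=\|m_k^{(1)}\|$ and $\gamma_2=(\sum_j\omega_j\|m_k^{(a_j)}\|^2)^{1/2}$. Then $f_k/f_0=(\gamma_1^2+\gamma_2^2)/2$. Let
\[
q(x)=\sum_{l\le\min\{n,k\}}c_lU_l(2-2x).
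\]
For $x\in[0,\frac32]$ we have $|2-2x|\le2$. So Lemma~\ref{l:word}(ii), \eqref{eq:U}, $l!\ge(l/\mathrm e)^l$ and $64\mathrm e<175$ give
\[
|\varphi_k(x)-q(x)|\le\gamma_1\sum_{l>n}\Big(\frac{16\,\mathrm e\,pk}l\Big)^{l/2}\le\gamma_1\sum_{l>n}2^{-l}\le\gamma_1 .
\]
The interval $[0,\frac32]$ contains $0$ and the spectrum of every $a_jM$. Since $\varphi_k(0)=1$, \eqref{eq:cheb}, the triangle inequality and Lemma~\ref{l:word}(i) give
\[
1-\gamma_1\le|q(0)|\le\Theta(\gamma_2+\gamma_1).
\]
Hence $1\le\Theta^2(2\gamma_1+\gamma_2)^2\le5\Theta^2(\gamma_1^2+\gamma_2^2)=10\Theta^2f_k/f_0$.

Finally, $\sqrt\alpha\le\frac12$ implies $\varrho\le3$ and $\varrho\le\exp(3\sqrt\alpha)$. Therefore $\Theta^2\le\varrho^{2+350pk}\le9\exp(1050\sqrt\alpha\,pk)$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:plain}.}
\begin{proof}
Let all $\eta_j\ge0$, and put $s=\sum_{j<k}\min\{\eta_j,1\}$. Under \eqref{eq:G}, the loss of a plain block changes by the factor
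\[
\chi=\frac1N\sum_{i=1}^N\ \prod_{j<k:\,i\in\B_j}(1-\mu\eta_j)^2 .
\]
Since $(1-\mu\eta)^2\ge1-\min\{\eta,1\}$, we have $\chi\ge1-ps$. Since $(1-x)^2\ge\exp(-4x)$ on $[0,\frac12]$, Jensen's inequality also gives
\begin{equation}\label{eq:slow}
\chi\ge\exp\Big(-4\mu p\sum_{j<k}\eta_j\Big)\qquad\text{if }\mu\eta_j\le\tfrac12\text{ for all }j .
\end{equation}

Take one plain block and one word block with $a=1$, each with initial loss $f_0/2$. Here $\varphi_k(x)=\prod_{j<k}(1-\eta_jx)$. By Lemma~\ref{l:word}(ii), \eqref{eq:U} and Cauchy--Schwarz,
\[
\prod_{j<k}(1+\eta_j)=\sum_lc_lU_l(4)\le\|m_k^{(1)}\|\sum_{l\ge0}2^{-l/2}\sqrt{\frac{(128pk)^l}{l!}}\le\sqrt2\exp(64pk)\|m_k^{(1)}\| .
\]
As $(1+\eta)^2\ge\exp(\min\{\eta,1\})$, we conclude that $\|m_k^{(1)}\|^2\ge\frac12\exp(s-128pk)$.

If $s\ge128pk$, the word block alone gives $f_k\ge f_0/4$, which proves both claims. Suppose instead that $s<128pk$. Then $s<k$, so a constant step size must be smaller than $1$. In case (i), all steps therefore lie in $[0,1]$, and \eqref{eq:slow} gives $\chi\ge\exp(-512\mu p^2k)$. In case (ii), $\chi\ge1-128p^2k\ge\frac12$. Both claims follow from $f_k\ge\chi f_0/2$.
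\end{proof}

\subsection{Proof of Theorem \ref{t:two}.}
\begin{proof}
In both parts the second column is a plain block, and each column starts with loss $f_0/2$.

(i) Let $\mathsf H$ be the symmetric $N\times N$ Sylvester--Hadamard matrix. Its entries are $\pm1$, and $\mathsf H^2=NI$. Put $q=n+3$, so that $\mu=1/(4q)$. On the first column $y$, take
\[
F(y)=\frac1{8q}\|\mathsf Hy\|_q^2,\qquad K=I+\frac{\mathsf H}{2\sqrt N}.
\]
The eigenvalues of $K$ are $\frac12$ and $\frac32$. Since $\|\mathsf Hy\|_q\ge\|\mathsf Hy\|_\infty\ge\|y\|$, assumption $\mathrm A_1$ holds. For $q\ge2$, the function $\psi=\frac12\|\cdot\|_q^2$ satisfies
$\psi(x+h)\le\psi(x)+\langle\nabla\psi(x),h\rangle+\frac{q-1}2\|h\|_q^2$; see \cite{JN}. As $\|\mathsf H\be_i\|_q^2=N^{2/q}\le4$, assumption $\mathrm A_2$ holds with $\ell=1$. So the problem is in $\mathcal C_\mu$.

If $\eta<72q/\sqrt N$, then $\mu\eta<18/\sqrt N\le\frac12$, and \eqref{eq:slow} gives the claim.

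Now let $\eta\ge72q/\sqrt N$. In the variable $x=\mathsf Hy$, a step with row $i$ reads
\[
x^+=(x-\eta g_i\mathsf H\be_i)-\tfrac12\eta g_i\sqrt N\,\be_i,\qquad g=\frac1{4q}\mathsf H\nabla\psi(x).
\]
Call $x$ \emph{peaked with height $\xi>0$} if one entry has modulus $\xi$ and all others have modulus at most $\xi/2$. For such $x$ we have $\|x\|_q^q\le\frac98\xi^q$, and the sum of $|x_l|^{q-1}$ over the other entries is at most $\frac14\xi^{q-1}$. Since $|\partial_l\psi(x)|=\|x\|_q^{2-q}|x_l|^{q-1}$, every $i$ satisfies
\[
|g_i|\ge\frac1{4q}\cdot\frac89\cdot\frac34\,\xi=\frac\xi{6q}.
\]
Thus $t:=\frac12\eta|g_i|\sqrt N\ge6\xi$. The entries of $x-\eta g_i\mathsf H\be_i$ have modulus at most $\xi+2t/\sqrt N\le t/3$. So $x^+$ is peaked, with height at least $2t/3\ge4\xi$. If we start with $x$ a multiple of $\be_1$, the loss of the first column never falls below $f_0/2$.

(ii) On the first column $K=I+\frac1{40b}\one\one^\T$, and an ideal step multiplies $\sum_iY_{i1}$ by $1-\eta(1+\frac1{40p})$, whatever the batch. If $\eta\ge80p$, the loss of this column never decreases. If $\eta<80p$, then \eqref{eq:slow} with $\mu=\frac12$ gives the lower bound.

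For the cached iteration, $\mathrm A_1$--$\mathrm A_3$ hold with
\[
\mu=\tfrac12,\qquad\ell=\lambda=1,\qquad\sigma=\tfrac{41}{40},\qquad\Lambda=1+\tfrac1{40p}.
\]
The step size is $\eta=1/(40\sigma^2)$, so $\eta\sigma=\frac1{41}$. The map $K\pi$ is linear and symmetric. On the constant vector in the first column, its eigenvalue is
\[
\frac{1+1/(40p)}{1+1/(41p)}\le\frac{41}{40}.
\]
Its other eigenvalues lie in $(0,1]$. So $\mathrm A_4$ holds with $\Gamma=\sigma$. Theorem~\ref{t:cache} applies with $r=p\eta/10\ge p/421$ and prefactor $4\Lambda/p\le p^{-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{p:upper}.}
\begin{proof}
By $\mathrm A_1$, \eqref{eq:global} and \eqref{eq:D},
\begin{equation}\label{eq:sandwich}
\frac{\mu\lambda}2D(Y)^2\le f(Y)\le\frac{\ell\Lambda}{2p}D(Y)^2 .
\end{equation}

(i) Taking $h=-P_\B\nabla F(Y)/\ell$ in $\mathrm A_2$ gives $\|P_\B\nabla F(Y)\|^2\le2\ell f(Y)$. Expanding the squared distance to the nearest minimizer and using convexity,
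\[
\E D(Y^+)^2\le D(Y)^2-2(p\eta-\eta^2\ell\Lambda)f(Y)\le\Big(1-\frac{p^2}{4\kappa}\Big)D(Y)^2 .
\]
Now apply \eqref{eq:sandwich}.

(ii) A full gradient is the sum of $1/p$ ideal gradients over a partition of the rows. On an $L$-smooth convex function, $j$ steps of Nesterov's method \cite{Nes83} leave a gap $O(LD_0^2/j^2)$, where $D_0$ is the initial distance to the minimizers. Here $L=\ell\Lambda/p$. By \eqref{eq:sandwich}, $O(\sqrt{\kappa/p})$ full gradients halve the gap. Restarting after each such stage gives the claim.

(iii) Let $A$ be the Hessian of $F$, let $\Pi$ project orthogonally onto its range, and put $\xi=A^{1/2}(Y-Y^*)$. Then $f=\frac12\|\xi\|^2$ and $\xi^+=(I-\eta Q_\B)\xi$, where $Q_\B=A^{1/2}KP_\B A^{1/2}$. Put $Q=A^{1/2}KA^{1/2}\succeq\mu\lambda\Pi$. We have $\E Q_\B=pQ$, and $P_\B AP_\B\preceq\ell P_\B$ gives $\E Q_\B Q_\B^\T\preceq p\ell\Lambda Q$. Therefore
\[
\E\,(I-\eta Q_\B)\Pi(I-\eta Q_\B)^\T\preceq\Pi-p\eta Q\preceq(1-p/\kappa)\Pi .
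\]
By induction, $\E\xi_k\xi_k^\T\preceq(1-p/\kappa)^k\|\xi_0\|^2\Pi$. Take traces.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact}.}
\begin{proof}
All matrices below are polynomials in $K$ and $A$. So they are symmetric, commute, and have diagonal entries equal to their normalized trace. For a quadratic form $Q$ in the state, write $\mathcal DQ=N(\E Q^+-Q)$.

\emph{Ideal iteration.} Here $y^+=y-(Sy)_iK\be_i$, so
\[
\mathcal D(y^\T K^{-1}Sy)=\big(\ntr(KS)-2\big)\|Sy\|^2 .
\]
Both $K^{-1}S$ and $S^2$ are positive definite, and the criterion follows.

\emph{Two identities for the cached iteration.} Write $(y,z)=(Y,\tY)$, $u=Sz$ and $v=y-z-u$. The linear map $(y,z)\mapsto(u,v)$ is invertible. A step with row $i$ is
\[
y^+=y-u_iK\be_i,\qquad z^+=z+v_i\be_i,\qquad v^+=v-u_iK\be_i-v_i(I+S)\be_i .
\]
Hence, for any polynomial $X$ in $K$ and $A$,
\begin{align*}
\mathcal D(y^\T Xy)&=-2y^\T XKu+\ntr(XK^2)\|u\|^2,\\
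\mathcal D(z^\T Xz)&=2z^\T Xv+\ntr(X)\|v\|^2,\\
\mathcal D(v^\T Rv)&=-2v^\T RKu+2u^\T v+s_2\|u\|^2+(\ntr(S)-1)\|v\|^2 .
\end{align*}
Define
\[
Q_1=y^\T K^{-1}SRy+z^\T S^2Rz,\qquad Q_2=v^\T Rv+z^\T(KSR-S)z .
\]
In $\mathcal DQ_1$, the bilinear terms sum to $-2u^\T SR(y-v)=-2\|u\|^2$. In $\mathcal DQ_2$, they cancel. Thus
\[
\mathcal DQ_1=-(2-s_0)\|u\|^2+s_1\|v\|^2,\qquad\mathcal DQ_2=s_2\|u\|^2-(1-s_0)\|v\|^2 .
\]
For $t>0$, the form $Q=Q_1/\eta+tQ_2$ therefore satisfies
\begin{equation}\label{eq:DQ}
\mathcal DQ=-s_2(t_+-t)\|u\|^2-(1-s_0)(t-t_-)\|v\|^2,\qquad t_-=\frac{s_1}{\eta(1-s_0)},\quad t_+=\frac{2-s_0}{\eta s_2}.
\end{equation}
Note that $1-s_0=\ntr(KR)>0$, and that \eqref{eq:crit} is equivalent to $t_-<t_+$. The quantities
\[
s_0=\ntr(K\,SR),\qquad s_1/\eta=\ntr(A\,SR),\qquad\eta s_2=\ntr(K^2A^{-1}SR)
\]
increase with $\eta$ and vanish as $\eta\to0$. So $t_-$ increases, $t_+$ decreases, and \eqref{eq:crit} defines an interval $(0,\eta_H)$.

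\emph{Sufficiency.} Let \eqref{eq:crit} hold at $\eta_0$, and fix $t$ between $t_-(\eta_0)$ and $t_+(\eta_0)$. By \eqref{eq:DQ}, $\mathcal DQ$ is negative definite for every $\eta\in(0,\eta_0]$. As $\eta\to0$, $Q$ tends to the positive definite form $y^\T K^{-1}Ay+t\|y-z\|^2$. The least eigenvalue of $Q$ is continuous in $\eta$. It cannot vanish on $(0,\eta_0]$, because $Q\succeq0$ implies $Q=\E Q^+-\mathcal DQ/N\succ0$. Hence $Q\succ0$ at $\eta_0$, and $\E Q(Y_k,\tY_k)$ decays geometrically.

\emph{Necessity.} If \eqref{eq:crit} fails, take $t=t_-\ge t_+$. Then $\mathcal DQ\ge0$, so $\E Q(Y_k,\tY_k)\ge Q(Y_0,Y_0)$ for all $k$. When $z=y$ we have $v=-Sy$ and $Q_2=y^\T(K-I)SRy$. Since $\ntr(K)=1$, there is a common eigenvector $Y_0$ of $K$ and $A$ whose $K$-eigenvalue is at least $1$. For this choice $Q(Y_0,Y_0)>0$. On the other hand,
\[
\E\|\tY_{k+1}\|^2\le(1-1/N)\E\|\tY_k\|^2+\E\|Y_{k+1}\|^2 .
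\]
So stability would force $\E\|\tY_k\|^2\to0$, and hence $\E Q(Y_k,\tY_k)\to0$. This is a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{c:phase}.}
\begin{proof}
If $A=K$, then $s_1=\eta s_0$ and $s_2=s_0/\eta$. So \eqref{eq:crit} reads $s_0<\frac23$, that is, $\ntr(KR)>\frac13$. The eigenvalues of $K$, divided by $N$, are probability weights. Jensen's inequality with these weights gives $\ntr(KR)\ge1/(1+\eta\,\ntr(K^2))$. The right side exceeds $\frac13$ when $\eta<\eta_G$, so $\eta_H\ge\eta_G$.

For $K=(1-\rho)I+\rho\one\one^\T$ we have $\ntr(K^2)=1+(N-1)\rho^2$, and $\eta_H$ solves $\Phi_N(\eta)=\frac13$, where
\[
\Phi_N(\eta)=\frac1N\cdot\frac1{\eta+(1+(N-1)\rho)^{-1}}+\frac{N-1}N\cdot\frac1{\eta+(1-\rho)^{-1}} .
\]
This function decreases in $\eta$. For fixed $t>0$ and $N\to\infty$,
\[
\Phi_N(t)\to\frac1{t+(1-\rho)^{-1}},\qquad\Phi_N(t/N)\to\frac\rho{1+t\rho}+1-\rho .
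\]
If $\rho<\frac23$, the first limit crosses $\frac13$ at $t=(2-3\rho)/(1-\rho)$. If $\rho>\frac23$, the second crosses $\frac13$ at $t=2/(\rho(3\rho-2))$. If $\rho=\frac23$, then
\[
\sqrt N\Big(\Phi_N(t/\sqrt N)-\frac13\Big)\to\frac1t-\frac t9,
\]
which changes sign at $t=3$. Monotonicity gives the three asymptotic formulas.
\end{proof}

\end{document}
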